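# Unfinished Work in s-Schedules: Θ(n log n) Breakpoints and an O(n log² n) Algorithm for All Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $s$-schedule runs $n$ preemptive jobs on one processor at constant speed $s$, earliest deadline first, and abandons a job when its deadline passes. It is the basic subroutine of the bipartition algorithms for Dynamic Voltage Scaling, which call it for one speed at a time. We ask how its outcome depends on $s$. The work left unfinished on each job is a piecewise linear function of $s$. We prove that these $n$ functions have $\Theta(n\log n)$ breakpoints altogether in the worst case, and we compute all of them with $O(n\log^2 n)$ arithmetic operations and comparisons. The same computation gives the least speed at which each job is finished and, for every $k$, the minimum energy for the $k$ jobs of earliest deadline. If instead the jobs have arbitrary positive weights, the minimum weighted unfinished work has $\Theta(n^{3/2})$ breakpoints in the worst case.

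## 1 Introduction

A processor with Dynamic Voltage Scaling (DVS) saves energy by running slowly, and the deadlines of its jobs limit how slowly it may run. When the speed is capped below this limit, some work is lost. A designer choosing the cap would like to know, for every candidate speed, which jobs suffer and by how much.

Yao, Demers and Shenker [1] formulated the min-energy scheduling problem and solved it by repeatedly removing an interval of maximum intensity. Li and Yao [2] used the $s$-schedule to separate the jobs that need a speed above $s$ from the others. Li, Yao and Yao [3] turned this bipartition into an $O(n^2\log n)$ algorithm for the continuous model. Li, Yao and Yuan [4] then computed one $s$-schedule of presorted jobs in linear time, by placing whole jobs in deadline order, and so obtained an $O(n^2)$ algorithm. Their job-by-job view is our starting point.

The *total* unfinished work is well understood as a function of $s$. It is given by a parametric maximum flow and has at most $n$ breakpoints, as follows from the work of Fujishige [5] and of Gallo, Grigoriadis and Tarjan [6]. McCormick [7] applied parametric flows to other scheduling problems, and Shioura, Shakhlevich and Strusevich [8] developed the submodular view of DVS. For a fixed speed, Shih, Liu and Chung [9] studied the minimization of weighted unfinished work. Closest to our algorithm, Bampis et al. [10] updated an optimal schedule through merge and split events. They solved all subinstances of consecutive jobs in $O(n^3)$ time when deadlines are agreeable.

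In this paper, we study the work $u_k(s)$ that the $s$-schedule leaves unfinished on each individual job $j_k$. Applying the results above to every prefix of the jobs gives $O(n^2)$ breakpoints and $O(n^3)$ time. Tracking the schedule itself as $s$ varies cannot beat quadratic time. Indeed, take $N$ long jobs that arrive together and $N$ very short urgent jobs that arrive at generic times. As $s$ decreases, each long job's completion passes each urgent arrival, so the execution sequence changes at least $N^2$ times.

We show that the functions $u_k$ are much simpler than the schedule. They have $O(n\log n)$ breakpoints altogether, this bound is tight, and they can be computed in $O(n\log^2 n)$ time. Within that time we also obtain the minimum energy of all $n$ deadline prefixes. The bound depends on the deadline order: when losses are ranked by arbitrary weights, the tight bound is $\Theta(n^{3/2})$.

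Section 2 relates unfinished work to optimal voltage schedules. Section 3 counts the breakpoints, and Section 4 computes them. Section 5 treats arbitrary weights, and Section 6 concludes.

## 2 Models and Preliminaries

There is one processor, and preemption is allowed. Job $j_k$ has an arrival time $a_k$, a deadline $b_k>a_k$ and a workload $R_k>0$. Its interval is $I_k=[a_k,b_k)$. We write $J_k=\{j_1,\dots,j_k\}$, and $R(S)$ for the total workload of a job set $S$. The jobs are in *deadline order* if $b_1\le\dots\le b_n$. Logarithms are to base 2, and $z^+=\max\{z,0\}$.

**Definition 1.** For jobs in deadline order, the *$s$-schedule* always executes, at speed $s$, the unfinished job of smallest index whose interval contains the current time. The part of $R_k$ that it never executes is $u_k(s)$. A *breakpoint* of a piecewise linear function of $s$ is a value $s>0$ at which its slope changes.

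Let $t_1<\dots<t_{m+1}$ be the distinct arrival times and deadlines, so that $m<2n$. *Slot* $i$ is $[t_i,t_{i+1})$, and its length is $\lambda_i$. A *region* $X$ is a union of slots. Its length is $|X|$, and its *components* are its maximal intervals. Let $W_k(X)$ be the total workload of the jobs of $J_k$ whose intervals lie in $X$. Checking one job at a time gives

$$W_{k-1}(X)+W_k(Y)\le W_{k-1}(X\cap Y)+W_k(X\cup Y). \tag{1}$$

Running at speed $s$ costs power $P(s)=s^\alpha$, where $\alpha>1$. Let $\mathrm{OPT}_k$ be the min-energy schedule of [1] for $J_k$, let $f_k$ be its speed function, and put $f_0=0$. The function $f_k$ is constant on slots. Since the algorithm of [1] removes intervals in nonincreasing order of speed, $\mathrm{OPT}_k$ has the following standard property.

**(P)** Each job is executed only where $f_k$ attains its minimum over the job's interval.

We call this minimum the *speed of the job*. A function $h\ge0$ that is constant on slots *fits* $J_k$ if $W_k(X)\le\int_X h$ for every region $X$. A region is *tight* if equality holds. Define

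$$L_k(s)=\max_X\,\bigl(W_k(X)-s|X|\bigr).$$

The next two lemmas are essentially known [2, 3, 5, 9]. We prove them in the form we need.

**Lemma 1.** *Let the jobs be in any order.*

*(a) $f_k$ is the only function $h$ that fits $J_k$ and has $\{h>s\}$ tight for all $s\ge0$. For $s>0$, every component of $\{f_k\ge s\}$ is also tight.*

*(b) $L_k(s)=\int(f_k-s)^+$.*

*(c) $f_{k-1}\le f_k$.*

*Proof.* The function $f_k$ fits because $\mathrm{OPT}_k$ is feasible. By (P), a job executed in a component of $\{f_k>s\}$ or $\{f_k\ge s\}$ has its whole interval in that component. So these components are tight.

Now let $h$ be as in (a). For every region $X$,
$$W_k(X)-s|X|\le\int_X(h-s)\le\int(h-s)^+.$$
Equality holds throughout for $X=\{h>s\}$, and it fails if $X$ omits a slot of that set. Thus $\{h>s\}$ is the smallest maximizer in the definition of $L_k(s)$. This determines $h$ and proves (a) and (b).

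For (c), apply (1) to $X=\{f_{k-1}>s\}$ and $Y=\{f_k>s\}$, and subtract $s|X|+s|Y|=s|X\cap Y|+s|X\cup Y|$. It follows that $X\cap Y$ is a maximizer for $L_{k-1}(s)$. Hence $X\subseteq Y$. ∎

**Lemma 2.** *For jobs in deadline order, $u_k=L_k-L_{k-1}$.*

*Proof.* Later jobs do not affect the execution of $J_k$. It therefore suffices to show that the $s$-schedule of $J_k$ leaves exactly $L_k(s)$ unfinished. It clearly leaves at least this much.

For an unfinished job $j_l$, let $x$ be the earliest time such that jobs of index at most $l$ are executed throughout $[x,b_l)$. Then $x\le a_l$. No job executed in $[x,b_l)$ arrives before $x$, since otherwise $x$ could be decreased. Thus $x$ is an arrival time, and all these jobs have their intervals in $[x,b_l)$.

Let $X$ be the union of these intervals over all unfinished jobs. The processor spends all of $X$ on jobs whose intervals lie in $X$, and every unfinished job has its interval in $X$. So the unfinished work is $W_k(X)-s|X|\le L_k(s)$. ∎

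**Definition 2.** A *level* of a job sequence is a positive value of one of $f_1,\dots,f_n$.

By Lemma 1(b), $L_k$ is convex and its slope increases by $|\{f_k=s\}|$ at $s$. For jobs in deadline order we get

$$s\text{ is a breakpoint of }u_k\iff |\{f_k=s\}|\ne|\{f_{k-1}=s\}|. \tag{2}$$

In particular, the levels are exactly the speeds at which some $u_k$ has a breakpoint.

Call an input *generic* if its $2n$ endpoints are distinct and its workloads are linearly independent over the field generated by the endpoints. Every input is a limit of generic inputs, and deadline order can be preserved in this approximation.

**Lemma 3.** *(a) A sufficiently small perturbation of the input does not decrease the number of levels, or the number of breakpoints of any $L_k-L_{k-1}$.*

*(b) In a generic input, if $R(S)/|X|=R(S')/|X'|$ for nonempty job sets and regions, then $S=S'$ and $|X|=|X'|$.*

*(c) In a generic input, each level is a breakpoint of $L_k-L_{k-1}$ for at most two values of $k$.*

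*Proof.* (a) $L_k(s)$ is the maximum of $R(S)-s\,|\bigcup_{j_l\in S}I_l|$ over $S\subseteq J_k$, so it is continuous in the input. Surround the breakpoints of a function by disjoint neighborhoods. Over each one, its graph has three noncollinear points, and they stay noncollinear under a small perturbation. Apply this to $L_k-L_{k-1}$ and to $\sum_kL_k$, whose breakpoints are the levels.

(b) This is immediate from linear independence.

(c) By (b), the set of jobs of speed $s$ and the length $|\{f_k=s\}|$ are the same for all $k$ for which $f_k$ takes the value $s$. By Lemma 1(c), the speed of a job is nondecreasing in $k$, so these $k$ are consecutive. Hence $|\{f_k=s\}|$ changes at most twice. ∎

## 3 Counting the Breakpoints of an s-Schedule

In this section and the next, the jobs are in deadline order. Put $B(n)=n(\lceil\log n\rceil+2)$.

**Theorem 1.** *At most $B(n)$ distinct speeds are breakpoints of $u_1,\dots,u_n$, and the numbers of breakpoints of these functions sum to at most $2B(n)$. For every power of two $n\ge2$, some input has at least $\frac n4\log n$ distinct breakpoints.*

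Algorithm 1 adds the jobs one at a time, as in [4], but it maintains $f_k$ in place of the idle times for a single speed. It pours the new workload on top of $f_{k-1}$, subject to the rule that no work is done before it arrives. A single pouring of this kind is the directional water-filling of Ozel et al. [11]. Our task is to bound the total complexity of $n$ successive pourings.

The algorithm keeps a speed $h_i$ for each slot, and the workload $\rho_i$ of the jobs added so far that arrive at $t_i$.

**Definition 3.** For $1\le i\le m$, the *backlog* at $t_i$ is $D_i=\sum_{l<i}(\rho_l-\lambda_lh_l)$. The *wall* is the largest $i$ with $D_i=0$. It exists because $D_1=0$.

**Algorithm 1.** Start with $h_i=\rho_i=0$ for all $i$. For $k=1,\dots,n$, perform *phase* $k$:

1. Add $R_k$ to $\rho_i$, where $t_i=a_k$. Set $r\leftarrow R_k$.
2. While $r>0$, perform a *round*:
   - Let $x$ be the wall. Let $\mu$ be the minimum of $h$ on $[t_x,b_k)$, let $Q$ be the set of slots there that attain it, and let $\Lambda$ be their total length.
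   - Raise $h$ on $Q$ to the first height $y>\mu$ at which one of the following holds:
     - (i) $\Lambda(y-\mu)=r$;
     - (ii) $D_i=0$ for some $i>x$;
     - (iii) $y$ is the value of $h$ on a slot of $[t_x,b_k)$ outside $Q$.
   - Set $r\leftarrow r-\Lambda(y-\mu)$ and record $(\mu,y,\Lambda)$.

Rule (ii) keeps all backlogs nonnegative. Moreover, $D_i\ge r$ whenever $t_i>a_k$: this holds after line 1, and no backlog falls faster than $r$. Hence $t_x\le a_k$ in every round.

A round does not change $D_i$ for $i\le x$. So within a phase the wall moves only to the right, and earlier walls keep backlog zero. While the wall stays in place, $Q$ grows, so the phase terminates. After a round we have $h\ge y$ on $[t_x,b_k)$, so the heights $y$ strictly increase within a phase.

The rounds of a phase that share a wall form a *step*. Suppose phase $k$ has walls $x_1<\dots<x_p$, and its steps end at heights $y_1<\dots<y_p$. Then the phase replaces $h$ by $\max\{h,g\}$. Here $g$ is the staircase that rises to $y_i$ at $t_{x_i}$ and is zero outside $[t_{x_1},b_k)$.

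**Example 1.** Let the jobs $(a,b,R)$ be $(1,2,6)$, $(0,4,3)$ and $(3,5,8)$. There are five unit slots, and after two phases $h=(1,6,1,1,0)$. Phase 3 starts with $D=(0,2,2,1,8)$ and wall 1. The first round raises slot 5 to height 1. The second raises slots 1, 3, 4 and 5 to height $1.5$, where $D_4$ becomes zero. The third has wall 4 and raises slots 4 and 5 to height 4. By formula (3) below, $u_3$ falls from 8 to 0 with slopes $-1,-4,-2$ on $[0,1]$, $[1,1.5]$, $[1.5,4]$.

**Lemma 4.** *After phase $k$ we have $h=f_k$. Moreover, summing over the records of that phase,*
$$u_k(s)=\sum_{(\mu,y,\Lambda)}\Lambda\bigl((y-s)^+-(\mu-s)^+\bigr). \tag{3}$$

*Proof.* By induction, $h=\max\{f_{k-1},g\}$ and $\int h=R(J_k)$. No deadline in $J_k$ exceeds $b_k$, and $h$ vanishes from $b_k$ on. Therefore, for $t_i\le a_k$ and $t_l\ge b_k$,
$$\int_{t_i}^{t_l}h-W_k([t_i,t_l))=D_i\ge0. \tag{4}$$
An interval $X$ that does not contain $I_k$ has $W_k(X)=W_{k-1}(X)\le\int_Xh$. Summing over components shows that $h$ fits $J_k$.

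Fix $s\ge0$, and put $X=\{f_{k-1}>s\}$ and $Y=\{g>s\}$. Either $Y$ is empty or it extends from a wall to $b_k$, so it is tight by (4). On $X\setminus Y$ we have $h=f_{k-1}$. Now (1) gives
$$W_k(X\cup Y)\ge W_{k-1}(X)-W_{k-1}(X\cap Y)+W_k(Y)\ge\int_{X\setminus Y}f_{k-1}+\int_Yh=\int_{X\cup Y}h.$$
Thus $\{h>s\}=X\cup Y$ is tight, and $h=f_k$ by Lemma 1(a).

Each term of (3) is the increase of $\int(h-s)^+$ in one round, so (3) follows from Lemmas 1(b) and 2. ∎

A single phase may have many steps. The next lemma shows that the average is logarithmic.

Fix a balanced binary tree with leaves $1,\dots,m$ and height $H=\lceil\log m\rceil$. An internal node *leans left* if the minimum backlog in its left subtree is strictly smaller than that in its right subtree. The node *flips* when it stops leaning left during a round.

**Lemma 5.** *There are at most $nH$ flips and at most $B(n)$ steps.*

*Proof.* Initially no node leans left. Raising $h$ decreases $D_i$ by an amount that is nondecreasing in $i$, so it never makes a node start leaning left. Adding $R_k$ to $\rho_i$ shifts all backlogs below a node equally, unless the node is an ancestor of leaf $i$. Hence at most $H$ nodes start leaning left in each phase, and there are at most $nH$ flips.

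Suppose a round moves the wall from $x$ to $x'$, and let $v$ be the lowest common ancestor of these leaves. Before the round, $D_x=0$ and all later backlogs are positive, so $v$ leans left. After the round, $D_{x'}=0$, so it does not. Thus each step other than the last of its phase contains a flip. The number of steps is at most $n+nH\le B(n)$. ∎

Every positive value of $f_k$ is a value of $f_{k-1}$ or the final height of a step. So there are at most $B(n)$ levels. The bound $2B(n)$ follows from Lemma 3(c) for generic inputs, and then from Lemma 3(a) for all inputs.

For the lower bound we use the bit-reversal permutation, which plays a similar role in Wilber's bounds for search trees [12].

**Lemma 6.** *For $N=2^d$, some sequence of $2N$ jobs with a common deadline has at least $N(d/2+1)$ levels.*

*Proof.* All deadlines are $N$. The first $N$ jobs arrive at times $i=0,\dots,N-1$ and have workloads $2i+1$. Then, for $l=0,\dots,N-1$, we add a job of workload $2N^2$ arriving at $\mathrm{rev}(l)$, the number obtained by reversing the $d$ bits of $l$.

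After $K\ge1$ of the latter jobs, the workload arriving before an integer time $x\in[0,N]$ is
$$A(x)=x^2+2N^2c(x),\qquad c(x)=\#\{l<K:\mathrm{rev}(l)<x\}.$$
The sets $\{l<K\}$ and $\{l:\mathrm{rev}(l)<x\}$ are closed under changing a 1-bit to 0. The Harris–Kleitman inequality [13] says that any two such subsets $U,V$ of $\{0,1\}^d$ satisfy $|U\cap V|\ge|U||V|/2^d$. Hence $c(x)\ge Kx/N$, a known property of the Hammersley point set. Consequently
$$A(x)\ge\varphi(x):=x^2+2NKx.$$

Let $2^e$ be the largest power of two dividing $K$. If $x$ is a multiple of $N/2^e$, membership in the first set depends only on the high $d-e$ bits of $l$, and membership in the second only on the low $e$ bits. So $A(x)=\varphi(x)$ at these $2^e+1$ points.

Let $F$ be the lower convex hull of the points $(x,A(x))$. Its slope fits the jobs. Each nonempty set on which the slope exceeds $s$ extends from a hull vertex to $N$, and so is tight. By Lemma 1(a), the slope is $f_{N+K}$.

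At the integers we have $\varphi\le F\le A$. Since $\varphi$ is strictly convex, the slope of $F$ strictly increases at every interior point where $A=\varphi$. Thus $f_{N+K}$ takes at least $2^e$ values. They lie between $\varphi(1)-\varphi(0)=2NK+1$ and $\varphi(N)-\varphi(N-1)=2N(K+1)-1$, so different $K$ give different levels. The sum of $2^e$ over $K=1,\dots,N$ is $N(d/2+1)$. ∎

Taking $n=2N$ completes the proof of Theorem 1. By Lemma 3(a), the lower bound also holds with distinct deadlines.

## 4 An O(n log² n) Algorithm for All Speeds

We charge unit cost for arithmetic operations and comparisons and, when computing energies, for evaluating $P$.

**Theorem 2.** *The following can be computed in $O(n\log^2n)$ time, with $O(n)$ space besides the output:*

*(a) all linear pieces of $u_1,\dots,u_n$;*

*(b) for each job, the least $s$ for which the $s$-schedule finishes it;*

*(c) the minimum energy of each deadline prefix $J_k$, and the optimal speed function $f_n$.*

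All of these come from Algorithm 1. The intervals $(\mu,y)$ recorded in a phase are disjoint and increasing, so (3) lists the pieces of $u_k$ in order. It also shows that $j_k$ is finished exactly when $s$ is at least the last height of phase $k$. Each round adds $\Lambda(P(y)-P(\mu))$ to the energy. It remains to implement the algorithm.

**Lemma 7.** *There are at most $3B(n)$ rounds.*

*Proof.* Consider a round of phase $k$ that ends at height $y$ and is not the last of its step. It ends by rule (iii), so it reaches a slot on which $h=y$. This slot has not been raised in the phase, because earlier rounds ended below $y$. So $f_{k-1}=y$ there, and the next round raises it.

Every slot raised in the phase ends at the final height of a step, and $y$ is not such a height. Hence $\{f_k=y\}$ is a proper subset of $\{f_{k-1}=y\}$. By (2), $y$ is a breakpoint of $u_k$. Heights within a phase are distinct, so Theorem 1 allows at most $2B(n)$ such rounds. Lemma 5 bounds the others. ∎

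We store the state in the tree of Section 3. The structure combines the kinetic tournament of Basch, Guibas and Hershberger [14] with Ji's technique of lazily raising the minimum entries of a range [15]. Lazy kinetic tournaments are also known in programming contests, as kinetic segment trees.

For a node $v$ with first leaf $l$, we store the following fields.

- $\mu_v$ is the minimum of $h$ in $v$. The slots attaining it are the *lowest slots* of $v$, and $\Lambda_v$ is their total length.
- $T_v=\sum_{i\in v}(\rho_i-\lambda_ih_i)$.
- $M_v=\min_{i\in v}(D_i-D_l)$, and $p_v$ is the last leaf attaining this minimum.
- $\Gamma_v$ is the total length of the lowest slots of $v$ that precede $p_v$.
- $\tau_v>\mu_v$ is the first height at which raising the lowest slots of $v$ either flips a node in the subtree of $v$ or reaches another value of $h$ in $v$. If neither ever happens, $\tau_v=\infty$.

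A leaf has $M=\Gamma=0$ and $\tau=\infty$. The wall is $p_{\rm root}$.

**Recomputing a node.** Mark the fields of the left and right children by $'$ and $''$. Then $\mu_v=\min\{\mu',\mu''\}$ and $T_v=T'+T''$. Let $\epsilon'$ be 1 if $\mu'=\mu_v$ and 0 otherwise, and define $\epsilon''$ likewise. Then $\Lambda_v=\epsilon'\Lambda'+\epsilon''\Lambda''$. The node leans left exactly when $G=T'+M''-M'$ is positive, and
$$(M_v,p_v,\Gamma_v)=\begin{cases}(M',\ p',\ \epsilon'\Gamma')&\text{if }G>0,\\ (T'+M'',\ p'',\ \epsilon'\Lambda'+\epsilon''\Gamma'')&\text{otherwise.}\end{cases}$$

Until an event occurs in a child, raising the lowest slots decreases $G$ at the rate $c=\epsilon'(\Lambda'-\Gamma')+\epsilon''\Gamma''$. So $\tau_v$ is the least of:

- $\tau_w$, for each child $w$ with $\mu_w=\mu_v$;
- $\mu_w$, for a child $w$ with $\mu_w>\mu_v$;
- $\mu_v+G/c$, if $G>0$ and $c>0$.

Thus a node is recomputed in constant time.

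**Raising a node.** Suppose the lowest slots of $v$ are to be raised to $y\le\tau_v$.

If $y<\tau_v$, we subtract $\Lambda_v(y-\mu_v)$ from $T_v$ and $\Gamma_v(y-\mu_v)$ from $M_v$, and set $\mu_v\leftarrow y$. The other fields do not change. The children are updated only when we next descend from $v$. At that time, each child whose stored minimum is below $\mu_v$ is raised to $\mu_v$ by the same constant-time rule.

If $y=\tau_v$, we *open* $v$. That is, we bring its children up to date, recursively raise those whose minimum is $\mu_v$, and recompute $v$.

**Performing a round.** A round is carried out in one or more *moves*. A move covers $[t_x,b_k)$ by the leaf $x$ and $O(\log n)$ further disjoint subtrees. Scanning their roots gives $\mu$ and $\Lambda$. Since $D_x=0$, a left-to-right scan also gives, for each covering node $v$, the backlog $D_{p_v}$ and the length of the part of $Q$ before $p_v$. The latter is the rate at which this backlog falls.

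Let $y$ be the least of:

- $\mu+r/\Lambda$;
- $\tau_v$ for covering nodes with $\mu_v=\mu$, and $\mu_v$ for the other covering nodes;
- the heights at which $D_{p_v}$ would reach zero, for covering nodes other than the leaf $x$.

We raise to $y$ the covering nodes with $\mu_v=\mu$, recompute their ancestors, and decrease $r$.

Below height $y$, no $p_v$ of a covering node changes, so no zero backlog in the range is missed. Backlogs from $b_k$ on are at least $r$ and need no test. Hence the move does not pass the end of the round. At height $y$, either the round ends or a node flips. By Lemmas 5 and 7, there are $O(n\log n)$ moves.

**Lemma 8.** *Nodes are opened $O(n\log^2n)$ times in total.*

*Proof.* When $v$ is opened, either a node in its subtree flips or the number of distinct values of $h$ in $v$ decreases. Each flip accounts for at most $H$ openings, so there are at most $nH^2$ of the first kind.

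For the second kind, sum the number of distinct values of $h$ over all nodes. This sum is initially $O(n)$. A move can increase the number only at a node with slots both inside and outside $[t_x,b_k)$. There are $O(\log n)$ such nodes, and the increase at each is at most one. The total increase, and hence the total decrease, is $O(n\log^2n)$. ∎

A move costs $O(\log n)$, plus a constant for each opened node. Line 1 of a phase updates a single root-to-leaf path. Sorting takes $O(n\log n)$ time, and a final traversal reads off $f_n$. This proves Theorem 2.

## 5 Further Results for Arbitrary Weights

Suppose now that a unit of unfinished work on $j_k$ costs $c_k>0$. Let $\Phi(s)$ be the minimum total cost over all preemptive schedules of speed $s$.

**Theorem 3.** *For all jobs and positive weights, $\Phi$ has $O(n^{3/2})$ breakpoints. For $n=3q^2$, some input has at least $q^3$.*

Number the jobs so that $c_1\ge\dots\ge c_n$, and put $c_{n+1}=0$. The vectors of work that can be executed at speed $s$ form a polymatroid [16]. By the max-flow min-cut theorem, the most work that can be done on $J_k$ is $R(J_k)-L_k(s)$. The greedy algorithm for polymatroids [17] attains these $n$ maxima simultaneously. Therefore
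$$\Phi(s)=\sum_k(c_k-c_{k+1})L_k(s).$$
Every breakpoint of $\Phi$ is thus a level. Since each $L_k$ is convex, the converse holds when the weights are distinct. It remains to count levels when the jobs come in an arbitrary order.

**Lemma 9.** *Every sequence of $n$ jobs has $O(n^{3/2})$ levels.*

*Proof.* By Lemma 3(a), we may assume that the input is generic. For a level $s$, let $k$ be the first index for which $f_k$ takes the value $s$. Lemma 3(b) and (P) give:

(∗) If $\{f_k=s\}$ is split into two nonempty regions, then $\mathrm{OPT}_k$ executes some job in both.

Hence $\{f_k=s\}$ lies in one component $[x,z)$ of $\{f_k\ge s\}$. This component contains $I_k$. Otherwise
$$\int_x^z f_{k-1}\ge W_{k-1}([x,z))=W_k([x,z))=\int_x^z f_k,$$
and Lemma 1(c) would give $f_{k-1}=f_k$ on $[x,z)$, contrary to the choice of $k$.

So $s$ is at most the speed of $j_k$ in $\mathrm{OPT}_k$. Discard the at most $n$ levels for which equality holds. For each other level, $I_k$ lies in a component $[x',z')\subseteq[x,z)$ of $\{f_k>s\}$. Call $[x,x')$ and $[z',z)$ the *flanks* of $s$. At least one flank is nonempty. In a nonempty flank, the slot adjacent to $[x',z')$ has speed exactly $s$. Different levels with the same $k$ have disjoint flanks, because the interval $[x,z)$ of the higher level lies in the interval $[x',z')$ of the lower.

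Let $q=\lceil\sqrt n\rceil$, and divide the $2n$ endpoints into at most $2q$ groups of at most $q$ consecutive points. Discard a level if one of its flanks contains a slot joining two groups, or a slot with both ends in the group of $a_k$. This discards at most $3q$ levels for each $k$. For every remaining level, $x$ and $x'$ lie in one group $U$, while $z'$ and $z$ lie in a later group $V$.

We will give these levels distinct labels from a set of size $O(n^{3/2})$. To compare two levels $s_1<s_2$, we attach subscripts 1 and 2 to their data and put $X=\{f_{k_1}>s_1\}$. Let $Z\subseteq[x_2,z_2)\setminus X$ be a nonempty region. A *visitor* is a job that $\mathrm{OPT}_{k_2}$ executes somewhere in $Z$. By (P), a visitor's interval lies in $[x_2,z_2)$.

(∗∗) It is impossible that every visitor belongs to $J_{k_1}$ and has an interval $I$ with $I\setminus X\subseteq Z$.

Indeed, the visitors have total workload at least $s_2|Z|$. Their intervals meet $Z$, so under the stated condition (P) makes $\mathrm{OPT}_{k_1}$ execute them entirely outside $X$, and hence entirely in $Z$. But it does at most $s_1|Z|$ work there.

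*Case 1: both flanks are nonempty.* By (∗), some job $j$ of speed $s$ is executed in both flanks. Its arrival time is in $U$ and its deadline is in $V$, so $j$ determines both groups. Label $s$ by $j$ and by the number of jobs of $J_k$ with an endpoint in $U\cup V$. There are at most $2qn$ labels.

Suppose $s_1<s_2$ have the same label, and take $Z=[x_2,z_2)\setminus X$. This region is nonempty, because the interval of $j$ lies in $[x_2,z_2)$ and $j$ has speed $s_1$ in $\mathrm{OPT}_{k_1}$. Since $X\supseteq[\max U,\min V)$, every visitor has an endpoint in $U\cup V$. The prefixes $J_{k_1}$ and $J_{k_2}$ are nested and contain equally many such jobs, so they contain the same ones. Thus every visitor belongs to $J_{k_1}$, and its interval satisfies $I\setminus X\subseteq Z$. This contradicts (∗∗).

*Case 2: only the left flank is nonempty.* Here $z=z'$. Build a balanced binary tree on the points of each group, and let $v$ be the lowest common ancestor of $x$ and $x'$. Label $s$ by $v$ and by the set
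$$K=\{j_l:\ a_l\text{ is a leaf of }v,\ \ l\le k,\ \ b_l\le z\}.$$
If $v$ has $|v|$ leaves, then $K$ is cut out of at most $|v|$ jobs by two thresholds. So there are at most $(|v|+1)^2$ choices for $K$. These numbers sum to $O(q^2)$ in one tree, and to $O(q^3)$ over all groups.

Suppose $s_1<s_2$ have the same label. Since $x_2$ is in the left subtree of $v$ and $x_1'$ is in the right, we have $x_2<x_1'$. Also $x_1'<z_2$, because $z_2$ lies in a later group. Take $Z=[x_2,x_1')\setminus X$. It contains the slot ending at $x_1'$.

A visitor arrives in $[x_2,x_1')$ and has deadline at most $z_2$, so it belongs to $K$. Therefore it belongs to $J_{k_1}$ and has deadline at most $z_1$. As $[x_1',z_1)\subseteq X$, its interval satisfies $I\setminus X\subseteq Z$. This again contradicts (∗∗).

The case of a right flank alone follows by reversing time. Altogether there are $O(qn+q^3)=O(n^{3/2})$ levels. ∎

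**Lemma 10.** *Some sequence of $3q^2$ jobs has at least $q^3$ levels.*

*Proof.* Divide $[0,2q)$ into $q$ left and $q$ right unit slots. Begin with $q^2$ *grid jobs* $(i,w)$, where $1\le i,w\le q$. Job $(i,w)$ has interval $[i-1,q+w)$. Its workload is $i$ if $w=1$, and $q$ otherwise. The total grid workload is at most $q^3$.

Each later job has a single slot as its interval. Call the total workload of such jobs in a slot its *base*. The optimal speed of a slot lies between its base and its base plus $q^3$. Put $C=2q^3$. For $p=1,\dots,q$, do the following.

1. Add one job to each left slot, bringing its base to $(2p-1)C$.
2. For $w=1,\dots,q$, add one job to right slot $w$, bringing its base from $(2p-2)C$ to $2pC$.

Consider the optimal schedule just after the addition indexed by $(p,w)$. Right slots $1,\dots,w$ are faster than all left slots, and the other right slots are slower than all left slots. By (P), grid job $(i,w')$ runs entirely on the left if $w'\le w$, and entirely on the right otherwise.

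The left part of the schedule must be optimal for the jobs it executes, with their intervals cut off at time $q$. Running each of them in its first slot gives left slot $i$ the speed
$$(2p-1)C+(w-1)q+i.$$
These speeds increase with $i$, and every suffix of the left slots is tight. By Lemma 1(a), they are the optimal speeds. The $q^3$ triples $(p,w,i)$ give distinct values. ∎

Assigning strictly decreasing weights to this sequence completes the proof of Theorem 3.

## 6 Conclusion

We have determined how the outcome of an $s$-schedule depends on the speed. The execution sequence can change quadratically often, but the unfinished workloads have only $\Theta(n\log n)$ breakpoints in the worst case. The reason is that a new job in deadline order raises the optimal speed function to a staircase, and the steps can be charged to $O(\log n)$ nodes of a fixed tree per job. The same tree computes all the unfinished workloads in $O(n\log^2n)$ time. With arbitrary weights, the worst-case number of breakpoints grows to $\Theta(n^{3/2})$. It remains open whether the functions $u_k$ can be listed in $O(n\log n)$ time, which would match their worst-case size.

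## References

[1] F. Yao, A. Demers, S. Shenker. A scheduling model for reduced CPU energy. *FOCS*, 1995.

[2] M. Li, F. F. Yao. An efficient algorithm for computing optimal discrete voltage schedules. *SIAM J. Comput.* 35(3), 658–671.

[3] M. Li, A. C. Yao, F. F. Yao. Discrete and continuous min-energy schedules for variable voltage processors. *PNAS* 103(11), 2006.

[4] M. Li, F. F. Yao, H. Yuan. An $O(n^2)$ algorithm for computing optimal continuous voltage schedules. arXiv:1408.5995, 2014.

[5] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5, 1980.

[6] G. Gallo, M. D. Grigoriadis, R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.* 18, 1989.

[7] S. T. McCormick. Fast algorithms for parametric scheduling come from extensions to parametric maximum flow. *Oper. Res.* 47(5), 1999.

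[8] A. Shioura, N. V. Shakhlevich, V. A. Strusevich. Machine speed scaling by adapting methods for convex optimization with submodular constraints. *INFORMS J. Comput.* 29, 2017.

[9] W.-K. Shih, J. W. S. Liu, J.-Y. Chung. Algorithms for scheduling imprecise computations with timing constraints. *SIAM J. Comput.* 20, 1991.

[10] E. Bampis, C. Dürr, F. Kacem, I. Milis. Speed scaling with power down scheduling for agreeable deadlines. arXiv:1111.3398, 2011.

[11] O. Ozel, K. Tutuncuoglu, J. Yang, S. Ulukus, A. Yener. Transmission with energy harvesting nodes in fading wireless channels: optimal policies. *IEEE J. Sel. Areas Commun.* 29, 2011.

[12] R. Wilber. Lower bounds for accessing binary search trees with rotations. *SIAM J. Comput.* 18, 1989.

[13] D. J. Kleitman. Families of non-disjoint subsets. *J. Combin. Theory* 1, 1966.

[14] J. Basch, L. J. Guibas, J. Hershberger. Data structures for mobile data. *J. Algorithms* 31, 1999.

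[15] R. Ji. Range extremum operations and historical extremum problems ("segment tree beats"; in Chinese). Papers of the Chinese IOI team candidates, 2016.

[16] A. Federgruen, H. Groenevelt. Preemptive scheduling of uniform machines by ordinary network flow techniques. *Management Sci.* 32(3), 1986.

[17] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
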